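# On the consistency of a spatial-type interval-valued median uniformly in the weight of the metric

Claude

*Autonomous unpublished manuscript*

**Abstract** The $d_\theta$-median of a random interval depends on the weight $\theta$ that the metric gives to the spreads. Its sample version is known to be strongly consistent for each fixed $\theta$. In this paper we determine, under mild regularity conditions, the ranges of weights on which consistency is uniform. For a nonincreasing sequence $\theta_n$, strong consistency holds uniformly on $[\theta_n,1/\theta_n]$ if and only if $n\sqrt{\theta_n}\log\log n\to\infty$. We also give a sharp almost sure bound for the error at this threshold. For weak consistency the answer depends on the parity of the sample size. Along odd sizes the condition is $n\sqrt{\theta_n}\log n\to\infty$, whereas along even sizes consistency is uniform over all $\theta\in(0,\infty)$.

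## 1 Introduction

Many experiments produce observations that are not single numbers. Intervals are among the simplest examples: they record ranges of fluctuation, coarsened answers or summaries of groups of measurements. Methods are available for their description (see, for instance, Billard and Diday 2003), for regression (e.g. Gil *et al.* 2002) and for clustering (e.g. D'Urso and Giordani 2006). Many of them rely on a distance between intervals. A common choice is the $d_\theta$ metric (Bertoluzza *et al.* 1995; see also Trutschnig *et al.* 2009), in which the user sets the weight $\theta>0$ of the spreads relative to the mid-points.

The Aumann-type mean (see Aumann 1965) minimizes the expected squared $d_\theta$ distance whatever the weight, but it is sensitive to outliers. Its robust counterpart, the $d_\theta$-median, minimizes the expected distance and does depend on the weight. Sinova and Van Aelst (2018) studied its robustness, and Sinova and Van Aelst (2015) proved that its sample version is strongly consistent for fixed $\theta$. This does not cover a user who inspects the whole curve of medians, or who selects $\theta$ after seeing the data. It is therefore natural to ask over which ranges of weights consistency is uniform.

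The $d_\theta$-median is a bivariate spatial median computed after rescaling one coordinate, and extreme weights flatten the distribution onto a line. For a fixed distribution the asymptotic theory of the spatial median is classical (see Brown 1983; Chaudhuri 1996). The effect of a nondegenerate linear transformation has been studied in connection with equivariance (Chakraborty *et al.* 1998), efficiency (Magyar and Tyler 2011) and voting (El-Mhamdi *et al.* 2021). The finite-sample bounds of Minsker and Strawn (2023) are aimed at distributions that are far from a line. Gnettner *et al.* (2026) give distribution-free rates for the gradient of the objective function. Such rates cannot be better than $n^{-1/2}$, while the relevant component of the gradient has size $n^{-1+o(1)}$ at the thresholds found below. At the population level the closest work is Panov (2020), who described the limiting spatial medians of the perimeter and the interior of a degenerating triangle, and traced them to a logarithmic term in the objective function.

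In this paper we obtain necessary and sufficient conditions for uniform strong consistency and for uniform weak consistency. To our knowledge, neither problem has been considered before. As $\theta\to0$, the spread of the $d_\theta$-median tends to a conditional *mean*, and $\sqrt\theta$ acts as a bandwidth for estimating it. Strong consistency breaks down when $\sqrt\theta$ has order $1/(n\log\log n)$, because the sample median of the mid-points infinitely often runs into a tight cluster of observations. Weak consistency breaks down only at the order $1/(n\log n)$, and only for odd $n$, where a single central observation captures the estimator.

Some ingredients have counterparts elsewhere. The question is analogous to uniform-in-bandwidth consistency of kernel estimators (Einmahl and Mason 2005), where the usual lower limit has order $(\log n)/n$. The inverse-distance weights that appear for very small $\theta$ are those of the Hilbert kernel estimate of Devroye *et al.* (1998), which converges weakly but not strongly at a point. Clusters of order $\log n/\log\log n$, and the second moment method used to find them, are familiar from empirical processes and occupancy problems (see Mason *et al.* 1983; Raab and Steger 1998).

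Section 2 gives the definitions and assumptions. Section 3 contains the results and their proofs, and Section 4 closes with some remarks.

## 2 The $d_\theta$-medians of a random interval

Write $\mathcal K_c(\mathbb R)$ for the nonempty compact intervals, and $\operatorname{mid}K$ and $\operatorname{spr}K$ for the centre and the radius of $K\in\mathcal K_c(\mathbb R)$. For $\theta\in(0,\infty)$,
$$d_\theta(K,K')=\sqrt{(\operatorname{mid}K-\operatorname{mid}K')^2+\theta\,(\operatorname{spr}K-\operatorname{spr}K')^2}.$$
Errors for different weights must be compared on a common scale. We use the Hausdorff distance
$$d_H(K,K')=|\operatorname{mid}K-\operatorname{mid}K'|+|\operatorname{spr}K-\operatorname{spr}K'|.$$
Let $X$ be a random interval, that is, a Borel measurable $\mathcal K_c(\mathbb R)$-valued mapping, and let $X_1,X_2,\dots$ be independent copies of $X$.

**Definition 1** A *$d_\theta$-median* $\mathrm M_\theta$ of $X$ is a minimizer of $K\mapsto E\,d_\theta(X,K)$ over $\mathcal K_c(\mathbb R)$.

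**Definition 2** A *sample $d_\theta$-median* $\widehat{\mathrm M}_{\theta,n}$ is a minimizer of $K\mapsto\sum_{i=1}^n d_\theta(X_i,K)$ over $\mathcal K_c(\mathbb R)$. Its error is $e_n(\theta)=d_H(\widehat{\mathrm M}_{\theta,n},\mathrm M_\theta)$.

Put $(U,V)=(\operatorname{mid}X,\operatorname{spr}X)$, and define $(U_i,V_i)$ in the same way. We make three assumptions.

*Assumption (A-1)* $E|U|+E|V|<\infty$.

*Assumption (A-2)* On a neighbourhood $J=[y_0-\delta_0,y_0+\delta_0]$ of a median $y_0$ of $U$, the law of $U$ has a density $f$. This density is continuous at $y_0$, and $f_0=f(y_0)>0$.

*Assumption (A-3)* A version $Q_u$ of the conditional law of $V$ given $U=u$ is weakly continuous at $u=y_0$ and satisfies $\sup_{u\in J}\int|v|^p\,Q_u(dv)<\infty$ for some $p>1$. The law $Q=Q_{y_0}$ is not a point mass.

Without loss of generality, $p\le2$ and $f_0/2\le f\le2f_0$ on $J$. Set
$$m=\int v\,Q(dv),\qquad R=\sup\{|v-m|:v\in\operatorname{supp}Q\}\in(0,\infty].$$

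The law of $(U,V)$ is not carried by a line. A vertical line is excluded by (A-2), and any other line would make $Q$ a weak limit of point masses. Hence $\mathrm M_\theta$ is unique, because a planar law that is not carried by a line has a unique spatial median (Milasevic and Ducharme 1987).

For the same reason, $\widehat{\mathrm M}_{\theta,n}$ is unique for all $\theta$ once the points $(U_i,V_i)$ are not collinear, which almost surely holds for all large $n$. For a collinear sample we take the centre of the segment of minimizers. Both medians are continuous in $\theta$, so the suprema below are measurable.

## 3 Uniform consistency of the sample $d_\theta$-median

We first treat $\theta\le1$. Large weights follow by symmetry at the end of the section. We use the conventions $1/0=\infty$ and $1/\infty=0$.

**Theorem 1** *Let $X$ satisfy (A-1)–(A-3).*

*(i) As $\theta\to0$, $\mathrm M_\theta$ converges to $[y_0-m,\,y_0+m]$.*

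*(ii) Let $\theta_n\in(0,1]$ be nonincreasing, and put*
$$c=\liminf_{n\to\infty}\,n\sqrt{\theta_n}\,\log\log n,\qquad r=\frac1{4f_0c}.$$
*Then*
$$\min\{r,R\}\le\limsup_{n\to\infty}\ \sup_{\theta_n\le\theta\le1}e_n(\theta)\le r\qquad\text{a.s.},$$
*and the same bounds hold along even $n$ and along odd $n$. In particular, the upper limit equals $r$ whenever $r\le R$, and*
$$\sup_{\theta_n\le\theta\le1}e_n(\theta)\to0\ \text{ a.s.}\quad\Longleftrightarrow\quad n\sqrt{\theta_n}\,\log\log n\to\infty .$$

*(iii) If $n\sqrt{\theta_n}\log\log n\to c\in(0,\infty)$, the bounds in (ii) also hold for $\limsup_n e_n(\theta_n)$.*

*Proof.* Replacing a negative spread by zero decreases every distance, so all minimizations may be carried out over $\mathbb R^2$. From now on $(U,V)$ can be any random vector satisfying the assumptions. After a translation, $y_0=m=0$.

Write $\varepsilon=\sqrt\theta$, $L(\varepsilon)=\log(1/\varepsilon)$ and $\rho_\varepsilon(u,v)=\sqrt{u^2+\varepsilon^2v^2}$. The convex functions
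$$G_\varepsilon(y,z)=E\rho_\varepsilon(U-y,V-z),\qquad G_{n,\varepsilon}(y,z)=\sum_{i=1}^n\rho_\varepsilon(U_i-y,V_i-z)$$
have minimizers $(y_\varepsilon,z_\varepsilon)$ and $(\hat y_{n,\varepsilon},\hat z_{n,\varepsilon})$, respectively. With $0/0=0$, define
$$\psi(y,z,\varepsilon)=\frac{\varepsilon(V-z)}{\rho_\varepsilon(U-y,V-z)},\qquad S_n(y,z,\varepsilon)=\sum_{i=1}^n\psi_i(y,z,\varepsilon).$$
Here and below, a subscript $i$ means that $(U,V)$ is replaced by $(U_i,V_i)$. The function $\psi$ is nonincreasing in $z$.

If $U\ne y$, then $\psi=g(\varepsilon(V-z)/|U-y|)$, where $g(x)=x/\sqrt{1+x^2}$. For $\lambda>0$,
$$|g(x)|\le\min\{1,|x|\},\quad |g(x)-x|\le\min\{|x|,x^2\},\quad |g(\lambda x)-g(x)|\le|\lambda-1|\,|g(x)|.\tag{1}$$
Also for $U\neq y$, the derivatives of $\rho_\varepsilon(U-y,V-z)$ in $z$ and in $y$ are $-\varepsilon\psi$ and $-\phi$, where
$$\phi=\operatorname{sgn}(U-y)\sqrt{1-\psi^2},\qquad|\phi-\operatorname{sgn}(U-y)|\le\psi^2.\tag{2}$$
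Constants $C$ may depend on the law and on fixed parameters, but not on $n$, $y$ or $\varepsilon$.

The theorem follows from the seven properties below. We state them, deduce the theorem, and then verify them.

*Property (P-1)* Fix $z$. For $|y|\le\delta_0/2$ and small $\varepsilon$, we have $E\psi^2\le C_z\varepsilon$ and $E|\psi|\le C_z\varepsilon L(\varepsilon)$. For either sign, as $(y,\varepsilon)\to(0,0)$,
$$E\big[\psi\,1_{\{\pm(U-y)>0\}}\big]=(-f_0z+o(1))\,\varepsilon L(\varepsilon).$$

*Property (P-2)* Fix $z$ and $\gamma>0$, and let $\eta>0$ be small enough. For all $(y',\varepsilon')$ close enough to $(0,0)$ there are functions $\underline\psi,\overline\psi$ of $(U,V)$, with values in $[-1,1]$, such that
$$\underline\psi\le\psi(y,z,\varepsilon)\le\overline\psi\qquad\text{whenever }|y-y'|\le\varepsilon'\text{ and }\varepsilon'\le\varepsilon\le(1+\eta)\varepsilon'.$$
Both have second moment at most $C\varepsilon'$. Both have mean within $\gamma\varepsilon'L(\varepsilon')$ of $-2f_0z\,\varepsilon'L(\varepsilon')$.

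*Property (P-3)* There are constants $C,\varepsilon_0>0$ such that $|y_\varepsilon|\le C\sqrt\varepsilon$ for $\varepsilon\le\varepsilon_0$. Almost surely, for all large $n$ and all $\varepsilon\le\varepsilon_0$,
$$|\hat y_{n,\varepsilon}|\le C\big(\sqrt\varepsilon+\sqrt{(\log n)/n}\,\big).$$

*Property (P-4)* Almost surely, the following implications hold for all $n,\varepsilon,t$.

- If $\hat y_{n,\varepsilon}\in J$ and $S_n(\hat y_{n,\varepsilon},t,\varepsilon)<-1$, then $\hat z_{n,\varepsilon}<t$.
- If $\tilde y\in J$ minimizes $G_{n,\varepsilon}(\cdot,t)$ and $S_n(\tilde y,t,\varepsilon)>1$, then $\hat z_{n,\varepsilon}>t$.

*Property (P-5)* Almost surely, $\sup_{\delta\le\varepsilon\le1}e_n(\varepsilon^2)\to0$ for every $\delta\in(0,1]$.

*Property (P-6)* Let $a,t>0$ and $4f_0at>1$. Almost surely there are $n_*$ and $\varepsilon_*>0$ such that $|\hat z_{n,\varepsilon}|<t$ whenever $n\ge n_*$ and $a/(n\log\log n)\le\varepsilon\le\varepsilon_*$.

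*Property (P-7)* Let $n\varepsilon_n\log\log n\to a\in(0,\infty)$, $0<t<\min\{R,1/(4f_0a)\}$ and $\tau>0$. Then
$$\liminf_{N\to\infty}P\big(|\hat z_{n,\varepsilon_n}|>t\text{ for two consecutive integers }n\in[N,(1+\tau)N]\big)>0.$$

*Deduction of (i).* By (P-3), $y_\varepsilon\to0$. For small $\varepsilon$ we thus have $P(U=y_\varepsilon)=0$, and differentiation gives $E\psi(y_\varepsilon,z_\varepsilon,\varepsilon)=0$. For fixed $t>0$ and small $\varepsilon$, (P-1) gives
$$E\psi(y_\varepsilon,t,\varepsilon)<0<E\psi(y_\varepsilon,-t,\varepsilon).$$
By monotonicity $|z_\varepsilon|<t$. Hence $z_\varepsilon\to0$.

*Deduction of the upper bounds.* Suppose $c>0$. Let $t>r$, and choose $a<c$ with $4f_0at>1$. Then $\sqrt{\theta_n}\ge a/(n\log\log n)$ for large $n$. By (P-3), (P-5) and (P-6), almost surely, for all small $\delta>0$,
$$\limsup_n\sup_{\theta_n\le\theta\le1}e_n(\theta)\le t+\sup_{\varepsilon\le\delta}|z_\varepsilon|+2C\sqrt\delta .$$
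Let $\delta\downarrow0$ and then $t\downarrow r$.

*Deduction of the lower bounds.* Suppose $c<\infty$ and let $0<t<\min\{r,R\}$. Choose $a,\tau>0$ with $a>(1+\tau)c$ and $4f_0at<1$, and put $\varepsilon_n=a/(n\log\log n)$. For infinitely many $N$,
$$\sqrt{\theta_n}\le\sqrt{\theta_N}\le\varepsilon_n\le1\qquad\text{for all }n\in[N,(1+\tau)N].$$
By Fatou's lemma, with positive probability the event in (P-7) occurs for infinitely many of these $N$. Since $z_{\varepsilon_n}\to0$, the upper limit in (ii) is then at least $t$ along each parity.

These upper limits are invariant under finite permutations of the observations. By the Hewitt–Savage zero-one law they are at least $t$ almost surely. Now let $t\uparrow\min\{r,R\}$. For (iii), use the same argument with $\varepsilon_n=\sqrt{\theta_n}$ and $a=c$.

It remains to verify the seven properties.

*(P-1)* Let $0<\delta\le\delta_0/2$, $|y|\le\delta$ and $\varepsilon<\delta$. We split according to $s=|U-y|$.

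The event $s\le\varepsilon$ has probability at most $4f_0\varepsilon$. On $s>\delta$ we have $\psi^2\le|\psi|\le\varepsilon|V-z|/\delta$, which contributes at most $C\varepsilon/\delta$.

On $\varepsilon<s\le\delta$ we have $U\in J$. Let $m(u)$ be the mean of $Q_u$. By (1) and (A-3),
$$E[\psi^2\mid U]\le C\Big(\frac\varepsilon s\Big)^p,\quad E[|\psi|\mid U]\le C\frac\varepsilon s,\quad\Big|E[\psi\mid U]-\frac\varepsilon s\,(m(U)-z)\Big|\le C\Big(\frac\varepsilon s\Big)^p .$$
Since $\int_\varepsilon^\infty(\varepsilon/s)^p\,ds=\varepsilon/(p-1)$, the choice $\delta=\delta_0/2$ gives the two moment bounds. For any $\delta$ as above, we also get
$$E\big[\psi\,1_{\{\pm(U-y)>0\}}\big]=\varepsilon\int_\varepsilon^\delta f(y\pm s)\,(m(y\pm s)-z)\,\frac{ds}s+O(\varepsilon/\delta).$$
Weak continuity and uniform integrability imply $f(u)(m(u)-z)\to-f_0z$ as $u\to0$. Divide by $\varepsilon L(\varepsilon)$, let $(y,\varepsilon)\to(0,0)$, and then let $\delta\to0$.

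*(P-2)* Let $\eta\le1/2$ and $\psi'=\psi(y',z,\varepsilon')$. If $|U-y'|\ge\varepsilon'/\eta$, then
$$\frac1{1+\eta}\le\frac{\varepsilon\,|U-y'|}{\varepsilon'\,|U-y|}\le\frac{1+\eta}{1-\eta},$$
so this ratio is within $4\eta$ of one. By (1), for every value of $(U,V)$,
$$|\psi(y,z,\varepsilon)-\psi'|\le w:=4\eta|\psi'|+2\cdot1_{\{|U-y'|<\varepsilon'/\eta\}}.$$
Take $\overline\psi=\min\{1,\psi'+w\}$ and $\underline\psi=\max\{-1,\psi'-w\}$. Both are within $w$ of $\psi'$. By (P-1),
$$Ew^2\le C\varepsilon',\qquad Ew\le4\eta C_z\varepsilon'L(\varepsilon')+8f_0\varepsilon'/\eta.$$
The assertions now follow from (P-1) whenever $4\eta C_z<\gamma$.

*(P-3)* Let $F$ be the distribution function of $U$ and $F_n$ its empirical version. Consider the convex function
$$\Gamma_n(y)=\frac1n\sum_{i=1}^n(|U_i-y|-|U_i|)=\int_0^y(2F_n(u)-1)\,du .$$
We have $|u|\le\rho_\varepsilon(u,v)\le|u|+\varepsilon|v|$. Comparing the minimum of $G_{n,\varepsilon}$ with its value at $(0,0)$ therefore gives $\Gamma_n(\hat y_{n,\varepsilon})\le\varepsilon n^{-1}\sum_i|V_i|$. On the other hand,
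$$\Gamma_n(y)\ge f_0y^2/2-2|y|\,\|F_n-F\|_\infty\qquad(y\in J).$$
Almost surely, for large $n$, we have $n^{-1}\sum_i|V_i|\le E|V|+1$ and $\|F_n-F\|_\infty\le\sqrt{(\log n)/n}$. The second bound follows from the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma.

For large $C$ and small $\varepsilon_0$, it follows that $\Gamma_n$ exceeds $\varepsilon(E|V|+1)$ at both points $\pm C(\sqrt\varepsilon+\sqrt{(\log n)/n})$. By convexity and $\Gamma_n(0)=0$, it also does so beyond them. This bounds $\hat y_{n,\varepsilon}$. The same argument with $F$ in place of $F_n$ bounds $y_\varepsilon$.

*(P-4)* Almost surely, the $U_i$ lying in $J$ are distinct. For $y\in J$, the one-sided derivatives of $G_{n,\varepsilon}(y,\cdot)$ at $t$ then differ from $-\varepsilon S_n(y,t,\varepsilon)$ by at most $\varepsilon$.

In the first implication the left derivative at $t$ is positive, so $\hat z_{n,\varepsilon}<t$. In the second the right derivative is negative. The convex function $z\mapsto\min_yG_{n,\varepsilon}(y,z)$ is then smaller at some point to the right of $t$ than at $t$. Hence all its minimizers exceed $t$.

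*(P-5)* On compact sets of $(\varepsilon,y,z)$, the functions $G_{n,\varepsilon}(y,z)/n$ are Lipschitz with constant $C(1+n^{-1}\sum_i|V_i|)$. By the strong law of large numbers at rational points, they almost surely converge locally uniformly to $G_\varepsilon(y,z)$.

Suppose that $n_k\to\infty$ and $\varepsilon_k\to\varepsilon\in[\delta,1]$. The convex functions $G_{n_k,\varepsilon_k}/n_k$ and $G_{\varepsilon_k}$ both converge locally uniformly to $G_\varepsilon$, which has a unique minimizer. Their minimizers converge to it, so $e_{n_k}(\varepsilon_k^2)\to0$. Compactness of $[\delta,1]$ gives the claim.

*(P-6)* Since $V$ may be replaced by $-V$, it suffices to prove $\hat z_{n,\varepsilon}<t$. Choose $\gamma$, and then $\eta$ as in (P-2) with $z=t$, so small that
$$b:=\frac{(2f_0t-2\gamma)\,a}{(1+\eta)^2}>\frac12 .$$
Put $\alpha_j=(1+\eta)^{-j}$ and $L_j=L(\alpha_j)$. Let $N_j$ be the least $n\ge3$ with $a/(n\log\log n)\le(1+\eta)\alpha_j$. Then
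$$N_j\sim\frac a{(1+\eta)\,\alpha_j\log L_j}.$$

Suppose that $\varepsilon\in[\alpha_j,(1+\eta)\alpha_j]$ and $\varepsilon\ge a/(n\log\log n)$. Then $n\ge N_j$. For large $n$ and $j$, (P-3) gives $|\hat y_{n,\varepsilon}|\le\sqrt{\alpha_j}\,L_j$.

Cover this range of $y$ by at most $2L_j/\sqrt{\alpha_j}$ intervals of radius $\alpha_j$ with centres in the range. For each centre $y'$, take the function $\overline\psi$ of (P-2) with $\varepsilon'=\alpha_j$. Let $s=\log L_j$. Since $e^{sx}\le1+sx+e^sx^2$ for $|x|\le1$, for large $j$ we have
$$Ee^{s\overline\psi}\le1-(2f_0t-\gamma)s\alpha_jL_j+C\alpha_jL_j\le\exp\{-(2f_0t-2\gamma)s\alpha_jL_j\}.$$
Thus $\exp(s\sum_{i\le n}\overline\psi_i)$ is a positive supermartingale. Its maximal inequality, applied from time $N_j$, yields for large $j$
$$P\Big(\sum_{i\le n}\overline\psi_i\ge-1\text{ for some }n\ge N_j\Big)\le e^s\exp\{-(2f_0t-2\gamma)N_js\alpha_jL_j\}\le L_j\alpha_j^{\,b}.$$

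The series $\sum_jL_j^2\alpha_j^{\,b-1/2}$ converges. By the Borel–Cantelli lemma, almost surely none of these events occurs for large $j$, for any of the covering intervals. Hence $S_n(\hat y_{n,\varepsilon},t,\varepsilon)<-1$ throughout the required range, and (P-4) applies.

*(P-7)* We find a cluster of observations near the median, show that the median crosses it, and show that it then displaces the estimator.

*Choice of parameters.* Replacing $V$ by $-V$ if necessary, choose $t<v_1<v_2$ with $Q((v_1,v_2))>0$. By weak continuity, $Q_u((v_1,v_2))$ is bounded away from zero for $u$ near $0$.

Since $2f_0ta<1/2$, we can successively choose $\kappa$, $\gamma$, $\beta$ and $h$ in $(0,1)$ such that
$$\kappa<\tfrac12,\qquad(2f_0t+\gamma)a<(1-\gamma)\kappa,\qquad\tfrac12<\beta<1-\kappa,\qquad g\Big(\frac{v_1-t}{2h}\Big)\ge1-\gamma .$$
Take $\eta\le\min\{\tau,1\}$ as in (P-2) with $z=t$, and put
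$$N'=\lfloor(1+\eta/4)N\rfloor,\quad\varepsilon'=\frac a{(1+\eta/2)N\log\log N},\quad\ell=\frac{\log N}{\log\log N},\quad k=\lceil\kappa\ell\rceil .$$
For large $N$,
$$\varepsilon'\le\varepsilon_n\le(1+\eta)\varepsilon'\quad(N\le n\le N'),\qquad N'\varepsilon'L(\varepsilon')\le(a+o(1))\,\ell.\tag{3}$$

*Existence of clusters.* Let $u_j=jh\varepsilon'$. For each $j\ge1$ with $u_j\le N^{-\beta}$, consider the box
$$B_j=(u_j-h\varepsilon'/2,\ u_j+h\varepsilon'/2)\times(v_1,v_2).$$
These $N^{1-\beta+o(1)}$ boxes are disjoint. Their probabilities $\pi_j$ lie between two positive constant multiples of $\varepsilon'$. Hence
$$\mu:=\sum_j\binom Nk\pi_j^k\ \ge\ \sum_j\Big(\frac{N\pi_j}k\Big)^k=N^{1-\beta-\kappa+o(1)}\longrightarrow\infty .$$
Let $Z$ count the boxes that contain exactly $k$ of the first $N$ observations. Since $N\max_j\pi_j\to0$, we have $EZ=(1+o(1))\mu$. Since the boxes are disjoint, $E[Z(Z-1)]\le\mu^2$. By Chebyshev's inequality, $Z/\mu\to1$ in probability.

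*Control of the other observations.* Consider pairs $(j,A)$ with $A\subset\{1,\dots,N\}$ and $|A|=k$. Call such a pair *occupied* if $(U_i,V_i)\in B_j$ for all $i\in A$. Take $\underline\psi,\overline\psi$ from (P-2) at $(u_j,\varepsilon')$, and put
$$\zeta=\underline\psi^2+\overline\psi^2+2\cdot1_{\{|U-u_j|\le\varepsilon'\}}.$$
Call the pair *regular* if
$$\sum_{i\le N',\,i\notin A}\zeta_i\le1\qquad\text{and}\qquad\max_{n\le N'}\Big|\sum_{i\le n,\,i\notin A}(\underline\psi_i-E\underline\psi)\Big|\le1.\tag{4}$$
By the inequalities of Markov and Kolmogorov, (4) fails with probability $O(N\varepsilon')=o(1)$, uniformly in $(j,A)$.

Regularity involves only observations outside $A$, so it is independent of occupation. The expected number of occupied pairs that are not regular is therefore $o(\mu)$. There are at least $Z$ occupied pairs. Hence an occupied regular pair exists with probability tending to one.

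*Crossing.* The sums $D_n=\sum_{i\le n}\operatorname{sgn}U_i$ form a simple symmetric random walk. By the central limit theorem, $P(D_N>\sqrt N,\ D_{N'}<-\sqrt N)$ has a positive limit.

For a pair $(j,A)$, put $D_n^*=\sum_{i\le n,\,i\notin A}\operatorname{sgn}(U_i-u_j)$. Simultaneously for all pairs and all $n\le N'$,
$$|D_n^*-D_n|\le k+2\,\#\{i\le N':0\le U_i\le N^{-\beta}\}=o_P(\sqrt N).$$
Almost surely no $U_i$ equals any of the points $u_j$ or $u_j\pm h\varepsilon'$, so $D_n^*$ has increments $\pm1$ after time $N$. Thus, with probability bounded away from zero, there is an occupied regular pair for which $D_n^*$ takes the values $1$ and $0$ at two consecutive times in $[N,N']$.

*Displacement.* Fix such a pair, let $n$ be either of these times, and put $\varepsilon=\varepsilon_n$. Consider the derivative of $G_{n,\varepsilon}(\cdot,t)$ at $y=u_j\pm h\varepsilon'$.

For $i\notin A$, (2) gives $|\phi_i-\operatorname{sgn}(U_i-u_j)|\le\zeta_i$. These observations contribute at most $|D_n^*|+1\le2$ in absolute value.

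For $i\in A$, we have $|U_i-y|\ge h\varepsilon'/2$ and $\varepsilon|V_i-t|\le2\varepsilon'v_2$. Each such observation contributes at least $g(h/(4v_2))$ at the right point, and at most $-g(h/(4v_2))$ at the left point.

Since $k\to\infty$, for large $N$ a minimizer $\tilde y$ of $G_{n,\varepsilon}(\cdot,t)$ lies between the two points. For $i\in A$ we then have $|U_i-\tilde y|\le2h\varepsilon$, so $\psi_i(\tilde y,t,\varepsilon)\ge1-\gamma$. By (P-2), (3) and (4),
$$\begin{aligned}S_n(\tilde y,t,\varepsilon)&\ge(1-\gamma)k-(2f_0t+\gamma)N'\varepsilon'L(\varepsilon')-1\\&\ge\big[(1-\gamma)\kappa-(2f_0t+\gamma)a-o(1)\big]\,\ell .\end{aligned}$$
This exceeds $1$ for large $N$, and (P-4) gives $\hat z_{n,\varepsilon}>t$. $\square$

The crossings used in this proof occur infinitely often, but they are unlikely at any given sample size. In probability, the error has a simple description that holds for all small weights at once.

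For odd $n$, let $W_n$ be the spread of the observation whose mid-point has rank $(n+1)/2$, with ties broken by index. Write $\operatorname{clip}(x,b)=\max\{-b,\min\{x,b\}\}$, and define
$$\xi_n(\theta)=\begin{cases}\operatorname{clip}\Big(W_n-m,\ \dfrac1{2f_0\sqrt\theta\,n\log n}\Big)&\text{if $n$ is odd},\\[2mm]0&\text{if $n$ is even}.\end{cases}$$

**Theorem 2** *Let $X$ satisfy (A-1)–(A-3). Then $W_n$ converges in distribution to a variable $W$ with law $Q$, and*
$$\sup_{0<\theta\le1}\Big\{\big|\operatorname{mid}\widehat{\mathrm M}_{\theta,n}-\operatorname{mid}\mathrm M_\theta\big|+\big|\operatorname{spr}\widehat{\mathrm M}_{\theta,n}-\operatorname{spr}\mathrm M_\theta-\xi_n(\theta)\big|\Big\}\xrightarrow{\ P\ }0.\tag{5}$$
*Consequently:*

*(i) Along even $n$, $\sup_{0<\theta\le1}e_n(\theta)\to0$ in probability.*

*(ii) Along odd $n$, if $\theta_n\in(0,1]$ and $n\sqrt{\theta_n}\log n\to\lambda\in[0,\infty]$, then*
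$$\sup_{\theta_n\le\theta\le1}e_n(\theta)\xrightarrow{\ d\ }\min\Big\{|W-m|,\ \frac1{2f_0\lambda}\Big\}.$$
*For an arbitrary sequence $\theta_n\in(0,1]$, this supremum tends to zero in probability along odd $n$ if and only if $n\sqrt{\theta_n}\log n\to\infty$ along odd $n$.*

*Proof.* We keep the notation and the normalization $y_0=m=0$ of the previous proof. Put $\bar\varepsilon_n=1/(n\sqrt{\log\log n})$.

On the range $\varepsilon\ge\bar\varepsilon_n$, the quantity $\xi_n$ tends uniformly to zero, so (5) follows from Theorem 1. On the range $\varepsilon\le\bar\varepsilon_n$, the quantities $y_\varepsilon$, $z_\varepsilon$ and $\hat y_{n,\varepsilon}$ tend uniformly to zero. To prove (5), it therefore suffices to show that
$$\sup_{0<\varepsilon\le\bar\varepsilon_n}|\hat z_{n,\varepsilon}-\xi_n(\varepsilon^2)|\xrightarrow{\ P\ }0.\tag{6}$$

*The central observations.* Let $(Y,W_n)$ and $(Y',W_n')$ be the observations whose first coordinates have ranks $\lceil n/2\rceil$ and $\lfloor n/2\rfloor+1$. We call them central. They coincide for odd $n$, and $Y,Y'\to0$ almost surely.

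We use two standard facts on order statistics (see David and Nagaraja 2003).

- Given $Y=y$ in the interior of $J$, the variable $W_n$ has law $Q_y$. Up to order, the other observations form two independent samples, of sizes $\lceil n/2\rceil-1$ and $\lfloor n/2\rfloor$, from the laws of $(U,V)$ given $U<y$ and given $U>y$.
- Each spacing of the $U_i$ adjacent to $Y$ or $Y'$, multiplied by $n$, converges in distribution to an exponential variable with mean $1/f_0$.

The first fact and (A-3) show that the law of $W_n$ converges to $Q$.

Let $\sum'$ run over all observations except $(Y,W_n)$. Fix $z$ and $\delta\in(0,1]$. By (P-1), for large $n$ and on $|Y|\le\delta_0/2$,
$$E\Big[{\sum}'\psi_i(Y,z,\delta/n)^2\,\Big|\,Y\Big]\le C\delta,$$
where $C$ does not depend on $\delta$. With probability at least $1-2C\delta-o(1)$, this sum is thus at most $1/2$. Since $x^2\le2g(x)^2$ whenever $g(x)^2\le1/2$, we then have $\sum'(V_i-z)^2/(U_i-Y)^2\le n^2/\delta^2$. Taking $z=0$ and $z=1$ gives
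$${\sum}'\frac{(1+|V_i|)^2}{(U_i-Y)^2}=O_P(n^2).\tag{7}$$

Again by (P-1), and because $F(Y)\to1/2$, the sum $\sum'\psi_i(Y,z,1/n)$ has conditional mean $(-2f_0z+o_P(1))\log n$ and conditional variance $O_P(1)$. By (1) and (7), replacing $g(x)$ by $x$ changes this sum by $O_P(1)$. Hence
$${\sum}'\frac{V_i-z}{|U_i-Y|}=(-2f_0z+o_P(1))\,n\log n .\tag{8}$$
The left side is affine in $z$, so (8) is uniform on bounded sets of $z$.

For even $n$, (7) and the spacing limits give $W_n'=O_P(1)$. The term of $(Y',W_n')$ in (8) is then $O_P(n)$. Therefore, for both parities, (8) also holds for the sum $\sum''$ over the non-central observations.

*Expansion of the objective function.* Let $2\sigma$ be the smaller of the spacing to the left of $Y$ and the spacing to the right of $Y'$. Put $I=[Y-\sigma,Y'+\sigma]$. Then $|I|=O_P(1/n)$ and $1/\sigma=O_P(n)$.

Fix $T>1$. All estimates below are uniform in $y\in I$, $|z|\le T$ and $0<\varepsilon\le\bar\varepsilon_n$. Put
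$$H_\varepsilon(y,z)={\sum}''\rho_\varepsilon(U_i-y,V_i-z).$$
A non-central observation satisfies $|U_i-y|\ge\sigma$, and hence $|U_i-Y|\le(1+|I|/\sigma)|U_i-y|$. Equally many of these observations lie on each side of $I$. By (1), (2) and (7),
$$|\partial_yH_\varepsilon(y,z)|\le{\sum}''\psi_i(y,z,\varepsilon)^2=\varepsilon^2\,O_P(n^2).\tag{9}$$
By (1), (7) and (8),
$$\partial_zH_\varepsilon(Y,z)=\varepsilon^2n\log n\,(2f_0z+o_P(1))+\varepsilon^3\,O_P(n^2).$$
Integrating first in $z$ and then in $y$, and using $n\bar\varepsilon_n\to0$, we obtain
$$H_\varepsilon(y,z)-H_\varepsilon(Y,0)=\varepsilon^2n\log n\,\big(f_0z^2+o_P(1)\big).\tag{10}$$

*Minimization.* We work on the event $|W_n|\le T-1$. Let $(y^*,z^*)$ minimize $G_{n,\varepsilon}$ over the rectangle $I\times[-T,T]$, and write $\xi=\xi_n(\varepsilon^2)$.

For odd $n$, the central term of $G_{n,\varepsilon}$ is at least $\varepsilon|W_n-z|$, with equality at $y=Y$. The function
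$$\chi(z)=f_0z^2+\frac{|W_n-z|}{\varepsilon n\log n}$$
is minimized at $\xi$ and satisfies $\chi(z)-\chi(\xi)\ge f_0(z-\xi)^2$. From $G_{n,\varepsilon}(y^*,z^*)\le G_{n,\varepsilon}(Y,\xi)$ and (10) we get $\chi(z^*)\le\chi(\xi)+o_P(1)$. Hence $z^*=\xi+o_P(1)$.

For even $n$, the two central terms always add up to at least $Y'-Y$. At the point $((Y+Y')/2,0)$ their sum is at most
$$Y'-Y+\frac{\varepsilon^2\,(W_n^2+W_n'^2)}{Y'-Y}=Y'-Y+\varepsilon^2\,O_P(n).$$
Comparison with this point and (10) give $f_0(z^*)^2\le o_P(1)$. Again $z^*=\xi+o_P(1)$.

In both cases, with probability tending to one on the event considered, $|z^*|<T$ for all $\varepsilon\le\bar\varepsilon_n$. On the side $y=Y'+\sigma$ of the rectangle, (2) shows that each central term has $y$-derivative $1-\varepsilon^2O_P(n^2)=1-o_P(1)$, while (9) is $o_P(1)$. So $\partial_yG_{n,\varepsilon}$ is positive on this side, and in the same way it is negative on the opposite side.

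Therefore $(y^*,z^*)$ is interior to the rectangle, and by convexity it is the global minimizer. Since $W_n$ is tight, letting $T\to\infty$ proves (6), and hence (5).

Part (i) is immediate from (5). The limit in (ii) follows because $|\xi_n(\theta)|$ is nonincreasing in $\theta$. This limit vanishes almost surely only if $\lambda=\infty$, since $Q$ is not a point mass. The last assertion follows by passing to subsequences along which $n\sqrt{\theta_n}\log n$ converges in $[0,\infty]$. $\square$

**Corollary 1** *Suppose that (A-1)–(A-3) hold both for $(\operatorname{mid}X,\operatorname{spr}X)$ and for $(\operatorname{spr}X,\operatorname{mid}X)$. Let $\theta_n\in(0,1]$ be nonincreasing, and put $\Delta_n=\sup_{\theta_n\le\theta\le1/\theta_n}e_n(\theta)$.*

*(i) $\Delta_n\to0$ almost surely if and only if $n\sqrt{\theta_n}\log\log n\to\infty$.*

*(ii) Along odd $n$, $\Delta_n\to0$ in probability if and only if $n\sqrt{\theta_n}\log n\to\infty$.*

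*(iii) Along even $n$, $\sup_{0<\theta<\infty}e_n(\theta)\to0$ in probability.*

*Proof.* We have $\sqrt{u^2+\theta v^2}=\sqrt\theta\,\sqrt{v^2+u^2/\theta}$. The problem with weight $\theta\ge1$ is therefore the problem with weight $1/\theta$ and the coordinates exchanged. Theorems 1 and 2 were proved for general random vectors, so they apply to both halves of the range. $\square$

## 4 Concluding remarks

We have found the exact ranges of weights on which the sample $d_\theta$-median is uniformly consistent. Because the results are uniform, they cover weights chosen from the data in an arbitrary way within these ranges. Under the assumptions of Corollary 1, no restriction is needed for weak consistency if the last observation is discarded whenever $n$ is odd. By Theorem 1, this does not restore strong consistency.

As an example, let the mid-point be standard normal and the spread an independent standard exponential variable. Then $\mathrm M_\theta\to[-1,1]$ as $\theta\to0$, although the median spread is $\log2$. For $\theta_n=(n\log\log n)^{-2}$,
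$$e_n(\theta_n)\xrightarrow{\ P\ }0,\qquad\text{but}\qquad\limsup_{n\to\infty}e_n(\theta_n)=\frac{\sqrt{2\pi}}4\quad\text{a.s.}$$

Theorem 1(i) also shows that robustness is not uniform in the weight. Add a constant $b>0$ to the spread whenever the mid-point lies within $\delta$ of $y_0$. This preserves (A-1)–(A-3) and changes $X$ only on an event of probability $O(\delta)$. Yet it increases the limiting spread of $\mathrm M_\theta$ by $b$, however large $b$ is. For each fixed weight, in contrast, the asymptotic breakdown point is $1/2$ (Sinova and Van Aelst 2018).

Two cases remain open. When $R<r$, Theorem 1 only places the almost sure upper limit in $[R,r]$. Distributions with an atom or a vanishing density at the median of the mid-points are excluded by (A-2) and require a separate analysis.
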